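# A Martingale Proof of Asymptotic Normality for Multivariate Deconvolution Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof of Masry's central limit theorems for kernel deconvolution estimators of the joint densities of a stationary process observed in i.i.d. noise. Conditioning on the entire signal turns the estimator into a martingale plus a negligible remainder. The strong mixing coefficients are assumed summable, and the bandwidth satisfies a condition implied by Masry's. One argument covers his classes of noise with algebraic and with exponential Fourier decay, at points where the density of the observations is positive and continuous (in the algebraic case it is also assumed bounded).

## I. INTRODUCTION

Suppose that a strictly stationary process $\{X_j\}$ is seen only through

$$Y_j=X_j+\varepsilon_j, \tag{1.1}$$

where the $\varepsilon_j$ are i.i.d., have a known density $\bar h$, and are independent of $\{X_j\}$. Fix $p\ge1$, and write $f(\mathbf x;p)$ and $g(\mathbf x;p)$ for the densities of $\mathbf X_j=(X_{j+1},\dots,X_{j+p})$ and $\mathbf Y_j=(Y_{j+1},\dots,Y_{j+p})$. The task is to estimate $f$ from $Y_1,\dots,Y_n$.

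Fan [4] proved that the kernel deconvolution estimator is asymptotically normal for independent data and $p=1$. Masry [9] extended this to mixing processes and all $p$. His Theorem 2.1 treats noise whose characteristic function decays algebraically, and his Theorem 3.1 treats exponential decay. The proofs use large and small blocks, covariance estimates over several ranges of lags, and kernel bounds from [5, 8].

Two later proofs avoid blocks when $p=1$ and the decay is algebraic. El Ghini and El Machkouri [3] apply Lindeberg's method to mixing random fields. They allow smaller bandwidths than we do, but need a band-limited kernel and bounded conditional densities, which control the cross moments of nearby observations. Kulik [7] treats linear processes by a martingale decomposition along the natural filtration, following Wu and Mielniczuk [14]. He needs an $L_1$ bound on the deconvolution kernel.

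In this paper the whole signal is placed in the initial $\sigma$-algebra, and the errors are revealed one at a time. The compensator is then explicit and small, because averaging over one error turns a deconvolution kernel into an ordinary kernel. No blocks, cross-moment bounds or $L_1$ kernel bounds are needed, and one lemma serves both types of noise. Beyond textbook analysis, we quote only the covariance inequality (2.1) for bounded variables.

Section II proves Masry's Theorem 2.1 in full, under weaker hypotheses. Section III proves his Theorem 3.1 at points with $g(\mathbf x;p)>0$. His proof uses this condition, although his statement omits it (Remark 3.2).

The ingredients have precedents. The averaging identity (1.4) goes back to Stefanski and Carroll [11]. It underlies the variance bounds for dependent signals of van Es, Spreij and van Zanten [12] and of Comte, Dedecker and Taupin [2]; the latter note that summable mixing coefficients suffice for their risk bounds. Lemma 2.1 is a simple instance of the dependent Lindeberg method [1, 10]. The cosine in Lemma 3.1 appears in [5] and in van Es and Uh [13]. Our contribution is to base the limit theorem on this filtration.

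We keep the notation of [9]. Let $\bar K$ be an even bounded probability density, and let $\bar\phi_K$ and $\bar\phi_h$ be the characteristic functions of $\bar K$ and $\bar h$. Put

$$\bar W_b(u)=\frac1{2\pi}\int_{-\infty}^\infty e^{-itu}\,\frac{\bar\phi_K(t)}{\bar\phi_h(t/b)}\,dt. \tag{1.2}$$

As in [9], the integrand is required to belong to $L_1$. (The Appendix removes this requirement.) The function $\bar W_b$ is real, and we take $\bar K$ to be the continuous version of the density. Let $K(\mathbf u)=\prod_l\bar K(u_l)$ and $W_b(\mathbf u)=\prod_l\bar W_b(u_l)$. With $N=n-p+1$ and $b=b_n\to0$, the estimator is

$$\hat f_n(\mathbf x;p)=\frac1{Nb^p}\sum_{j=0}^{N-1}W_b[(\mathbf x-\mathbf Y_j)/b]. \tag{1.3}$$

The letters $c,C$ denote positive constants independent of $n$.

**PROPOSITION 1.1.** (a) *For every real $y$,*

$$E\,\bar W_b[(y-\varepsilon_0)/b]=\bar K(y/b). \tag{1.4}$$

(b) *If $f$ has bounded continuous second partial derivatives and $\int u^2\bar K(u)\,du<\infty$, then $E\hat f_n(\mathbf x;p)-f(\mathbf x;p)=O(b^2)$ uniformly in $\mathbf x$.*

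*Proof.* Taking the expectation inside (1.2) cancels $\bar\phi_h(t/b)$, and Fourier inversion gives (a). Hence $E\hat f_n(\mathbf x;p)=\int K(\mathbf u)f(\mathbf x-b\mathbf u;p)\,d\mathbf u$. Taylor's formula and the symmetry of $K$ give (b). ∎

## II. ASYMPTOTIC NORMALITY WHEN $\bar\phi_h$ DECAYS ALGEBRAICALLY

Let $\mathscr F_j^k=\sigma(X_l,\varepsilon_l;\ j\le l\le k)$, and let

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathscr F_{-\infty}^0,\ B\in\mathscr F_k^\infty\}.$$

The maximal correlation $\rho(k)$ between the same two $\sigma$-algebras satisfies $\alpha(k)\le\rho(k)$, so $\rho$-mixing needs no separate treatment. Ibragimov's inequality [6] states that

$$|\operatorname{cov}\{U,V\}|\le4\|U\|_\infty\|V\|_\infty\,\alpha(k) \tag{2.1}$$

whenever $U$ and $V$ are bounded real variables, measurable with respect to $\mathscr F_{-\infty}^j$ and $\mathscr F_{j+k}^\infty$ respectively.

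*Assumption 2.1.*

(i) $\bar\phi_h$ has no zeros, and $t^\beta\bar\phi_h(t)\to B_1\ne0$ as $t\to\infty$, for some $\beta>1/2$.

(ii) $\int|t|^{2\beta}|\bar\phi_K(t)|^2\,dt<\infty$.

(iii) $g(\,\cdot\,;q)$ is bounded for $1\le q\le p$.

*Assumption 2.2.*

(i) $\sum_k\alpha(k)<\infty$.

(ii) There are positive integers $s_n$ with $s_n=o(nb^p)$ and $\alpha(s_n)=o(b^p)$.

If $nb^{2p}\to\infty$, then (ii) follows from (i). Indeed, $\alpha$ is nonincreasing and summable, so $k\alpha(k)\to0$, and we may take $s_n=\lceil b^{-p}\rceil$.

Fix $\mathbf x$. Given a scale $A_n>0$, to be chosen later, put

$$w_n=\bar W_b/A_n,\qquad V_j=\prod_{l=1}^p w_n[(x_l-Y_{j+l})/b].$$

Then $\hat f_n=(A_n/b)^pN^{-1}\sum_{j=0}^{N-1}V_j$. Define the filtration

$$\mathscr G_j=\sigma(X_l,\ l\in\mathbb Z;\ \ \varepsilon_l,\ l<j+p).$$

The only variable in $V_j$ that is not $\mathscr G_j$-measurable is $\varepsilon_{j+p}$, which is independent of $\mathscr G_j$. By (1.4),

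$$R_j:=E[V_j\mid\mathscr G_j]=A_n^{-1}\bar K[(x_p-X_{j+p})/b]\prod_{l=1}^{p-1}w_n[(x_l-Y_{j+l})/b]. \tag{2.2}$$

Thus $D_j=V_j-R_j$ is a stationary martingale difference sequence, and $D_j$ is $\mathscr F_{j+1}^{j+p}$-measurable. The first lemma shows that such sequences have nearly normal sums. The second shows when the $R_j$ can be discarded. Neither uses Assumption 2.1.

**LEMMA 2.1.** *Let $\xi_0,\dots,\xi_{N-1}$ be real variables such that $\xi_j$ is $\mathscr F_{j+1}^{j+p}$-measurable, $E[\xi_j\mid\mathscr G_j]=0$, $E\xi_j^2=1$ and $\xi_j^2\le M$. For $t^2\le N$ and every integer $s\ge1$,*

$$\left|E\exp\Big(\frac{it}{\sqrt N}\sum_{j=0}^{N-1}\xi_j\Big)-\Big(1-\frac{t^2}{2N}\Big)^N\right|\le|t|^3\sqrt{\frac{(s+p)M}{N}}+4t^2M\alpha(s). \tag{2.3}$$

*Proof.* Put $\lambda=1-t^2/(2N)$ and $e_k=\exp(itN^{-1/2}\sum_{0\le j<k}\xi_j)$, with $e_k=1$ for $k\le0$. Since $e_k$ is $\mathscr G_k$-measurable, $E[e_k\xi_k]=0$. Taylor's formula and $E|\xi_k|^3\le\sqrt M$ therefore give

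$$|Ee_{k+1}-\lambda Ee_k|\le\frac{t^2}{2N}\,\big|E[e_k(\xi_k^2-1)]\big|+\frac{|t|^3\sqrt M}{6N^{3/2}}.$$

Let $q=s+p$. The $\xi_j$ are orthonormal, so $\|e_k-e_{k-q}\|_2\le|t|\sqrt{q/N}$. Also $\|\xi_k^2-1\|_2\le\sqrt M$, and $e_{k-q}$ is $\mathscr F_{-\infty}^{k-s}$-measurable. Apply the Cauchy–Schwarz inequality to $e_k-e_{k-q}$, and (2.1) to the real and imaginary parts of $e_{k-q}$. This gives

$$\big|E[e_k(\xi_k^2-1)]\big|\le|t|\sqrt{qM/N}+8M\alpha(s).$$

Since $|\lambda|\le1$, we have $|Ee_N-\lambda^N|\le\sum_{k=0}^{N-1}|Ee_{k+1}-\lambda Ee_k|$, and (2.3) follows. ∎

Write $\sigma_0^2(n)=\operatorname{var}\{b^{-p}W_b[(\mathbf x-\mathbf Y_0)/b]\}=(A_n/b)^{2p}\operatorname{var}V_0$.

**LEMMA 2.2.** *Let Assumption 2.2 hold, and suppose that for large $n$*

$$\text{(a)}\ \ \|w_n\|_\infty\le C,\qquad\text{(b)}\ \ EV_0^2\ge cb^p,\qquad\text{(c)}\ \ ER_0^2+A_n^{-2p}=o(b^p).$$

*Then $n\operatorname{var}\hat f_n\sim\sigma_0^2(n)\sim(A_n/b)^{2p}EV_0^2$, and*

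$$\sqrt n\,\{\hat f_n(\mathbf x;p)-E\hat f_n(\mathbf x;p)\}/\sigma_0(n)\xrightarrow{L}N(0,1). \tag{2.4}$$

*Proof.* We have $ED_0^2=EV_0^2-ER_0^2$ and $(EV_0)^2=(ER_0)^2\le ER_0^2$. By (b) and (c),

$$ED_0^2\sim\operatorname{var}V_0\sim EV_0^2\ge cb^p. \tag{2.5}$$

By (1.4), the conditional mean of $R_j$ given the signal is

$$U_j=A_n^{-p}K[(\mathbf x-\mathbf X_j)/b],\qquad|U_j|\le CA_n^{-p}.$$

For $l\ge p$, the variables $R_0$ and $R_l$ involve disjoint sets of errors, so they are conditionally independent given the signal. Hence $\operatorname{cov}\{R_0,R_l\}=\operatorname{cov}\{U_0,U_l\}$. Using (2.1) for these lags and the Cauchy–Schwarz inequality for $|l|<p$, we get

$$\frac1N\operatorname{var}\sum_{j=0}^{N-1}R_j\le(2p-1)ER_0^2+CA_n^{-2p}\sum_{k\ge1}\alpha(k)=o(b^p). \tag{2.6}$$

Thus $\sum_j(V_j-EV_j)$ differs from $\sum_jD_j$ by a term whose second moment is $o(Nb^p)$, while $E(\sum_jD_j)^2=N\,ED_0^2$. Together with (2.5), this proves the variance assertions. It also reduces (2.4) to the asymptotic normality of $N^{-1/2}\sum_j\xi_j$, where $\xi_j=D_j/\|D_0\|_2$.

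By (a) and (2.5), Lemma 2.1 applies with $M=Cb^{-p}$. With $s=s_n$, the right side of (2.3) tends to zero by Assumption 2.2(ii). The characteristic functions therefore converge to $e^{-t^2/2}$. ∎

We can now state the main result.

**THEOREM 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $g(\,\cdot\,;p)$ be continuous and positive at $\mathbf x$. Then*

$$(nb_n^{(2\beta+1)p})^{1/2}\{\hat f_n(\mathbf x;p)-E\hat f_n(\mathbf x;p)\}\xrightarrow{L}N(0,\sigma^2(\mathbf x)),$$

*where*

$$\sigma^2(\mathbf x)=\tau^p\,g(\mathbf x;p),\qquad\tau=\frac1{2\pi|B_1|^2}\int_{-\infty}^\infty|t|^{2\beta}|\bar\phi_K(t)|^2\,dt.$$

*Moreover, $nb_n^{(2\beta+1)p}\operatorname{var}\hat f_n(\mathbf x;p)\to\sigma^2(\mathbf x)$.*

**COROLLARY 2.1.** *Let Assumptions 2.1 and 2.2 and the hypotheses of Proposition 1.1(b) hold, and let $nb_n^{(2\beta+1)p+4}\to0$. Then the same normal limit holds with $f(\mathbf x;p)$ in place of $E\hat f_n(\mathbf x;p)$, at every $\mathbf x$ with $g(\mathbf x;p)>0$.*

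*Remark 2.1.* These statements contain Theorem 2.1 and Corollary 2.1 of [9]. Our Assumption 2.1 is part of the hypotheses there. Masry assumes either $\sum\rho(k)<\infty$ or $\sum k^a\alpha(k)^{1-2/\nu}<\infty$ with $\nu>2$ and $a>1-2/\nu$, and each implies $\sum\alpha(k)<\infty$. His bandwidth condition $nb^{(2\beta+1)p}\to\infty$, with $\beta\ge1$, implies $nb^{2p}\to\infty$. Hence Assumption 2.2 holds.

*Remark 2.2.* Several hypotheses of [9] are not used: the bounds on joint densities of order above $p$, the differentiability of $\bar\phi_h$ and $\bar\phi_K$, and the block conditions (2.16) and (2.17) of that paper.

*Proof of Theorem 2.1.* Take $A_n=b^{-\beta}$. Then $w_n$ is the inverse Fourier transform of

$$\psi_n(t)=b^\beta\,\bar\phi_K(t)/\bar\phi_h(t/b).$$

By Assumption 2.1(i) and continuity, $|\bar\phi_h(t)|$ lies between two positive multiples of $(1+|t|)^{-\beta}$. So for $b\le1$,

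$$|\psi_n(t)|\le C(1+|t|)^\beta|\bar\phi_K(t)|.$$

The right side is in $L_1$ by the integrability requirement in (1.2), and this gives condition (a) of Lemma 2.2.

The right side is also in $L_2$, by Assumption 2.1(ii). For $t\ne0$, $\psi_n(t)$ converges to a limit of modulus $|t|^\beta|\bar\phi_K(t)|/|B_1|$. By dominated convergence and Plancherel's theorem, $w_n$ converges in $L_2$ to a function $w$ with $\|w\|_2^2=\tau>0$. Consequently $F_n(\mathbf u)=\prod_lw_n^2(u_l)$ converges in $L_1(\mathbb R^p)$ to a function with integral $\tau^p$. Since $g$ is bounded, and continuous at $\mathbf x$,

$$b^{-p}EV_0^2=\int F_n(\mathbf u)\,g(\mathbf x-b\mathbf u;p)\,d\mathbf u\to\sigma^2(\mathbf x)>0. \tag{2.7}$$

This gives (b).

Finally, (2.2) and the boundedness of $\bar K$ and, when $p>1$, of $g(\,\cdot\,;p-1)$ yield

$$ER_0^2\le Cb^{2\beta}\,b^{p-1}\|w_n\|_2^{2(p-1)}=O(b^{p+2\beta-1}),$$

while $A_n^{-2p}=b^{2\beta p}$. Both are $o(b^p)$ because $\beta>1/2$, so (c) holds. Lemma 2.2 now applies, and (2.7) gives $b^{(2\beta+1)p}\sigma_0^2(n)\to\sigma^2(\mathbf x)$. ∎

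*Proof of Corollary 2.1.* By Proposition 1.1(b), the normalized bias tends to zero. The same proposition places $f$ within a bounded distance of the bounded function $E\hat f_n$. So $f$ is bounded, and its convolution $g$ with the noise density is continuous. Theorem 2.1 therefore applies wherever $g(\mathbf x;p)>0$. ∎

## III. ASYMPTOTIC NORMALITY WHEN $\bar\phi_h$ DECAYS EXPONENTIALLY

Only the choice of $A_n$ and the verification of (a)–(c) have to be changed.

*Assumption 3.1.*

(i) $\bar\phi_h$ has no zeros, and $-\ln|\bar\phi_h(t)|\sim at^\beta$ as $t\to\infty$, for some $a,\beta>0$.

(ii) $\bar\phi_K$ vanishes outside $(-d,d)$ and is positive on $(d-\delta,d)$, for some $0<\delta<d$.

(iii) As $t\to\infty$, either $\operatorname{Im}\bar\phi_h=o(\operatorname{Re}\bar\phi_h)$ or $\operatorname{Re}\bar\phi_h=o(\operatorname{Im}\bar\phi_h)$.

We take

$$A_n=\frac1\pi\int_0^d\left|\frac{\bar\phi_K(t)}{\bar\phi_h(t/b)}\right|dt, \tag{3.1}$$

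so that $|w_n|\le1$ by (1.2). The following lemma, proved in the Appendix, is all we need to know about the kernel.

**LEMMA 3.1.** *Under Assumption 3.1, $b^\beta\ln A_n\to ad^\beta$. Moreover, there is a constant $\theta$ such that $w_n(u)\to\cos(du-\theta)$ for every real $u$.*

**THEOREM 3.1.** *Let Assumptions 2.2 and 3.1 hold, and let $g(\mathbf x;p)>0$. Then $n\operatorname{var}\hat f_n(\mathbf x;p)\sim\sigma_0^2(n)$ and*

$$\sqrt n\,\frac{\hat f_n(\mathbf x;p)-E\hat f_n(\mathbf x;p)}{\sigma_0(n)}\xrightarrow{L}N(0,1).$$

*Remark 3.1.* The hypotheses of [9, Theorem 3.1] imply Assumptions 2.2 and 3.1. For Assumption 3.1 this is immediate, and summability of $\alpha$ follows as in Remark 2.1. Masry also assumes, for some $\gamma>1$ and with $s_n=\lfloor(nb^{p\gamma})^{1/2}\rfloor$, that $nb^{p\gamma}\to\infty$ and $(n/b^{p\gamma})^{1/2}\alpha(s_n)\to0$, or the stronger condition with $\rho$ in place of $\alpha$. Then $nb^p\to\infty$, and for large $n$

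$$s_n\le(nb^p)^{1/2}=o(nb^p),\qquad b^{-p}\alpha(s_n)\le(n/b^{p\gamma})^{1/2}\alpha(s_n)\to0.$$

*Remark 3.2.* The condition $g(\mathbf x;p)>0$ is not displayed in [9, Theorem 3.1]. It is needed in the proof given there, since the constant in the variance lower bound of [9, Lemma 3.1] is a multiple of $g(\mathbf x;p)$.

The condition holds at every $\mathbf x$ if $\bar h>0$ almost everywhere. In particular it is automatic for $\beta\ge1$, because $\bar h$ is then real analytic and has only isolated zeros. For $\beta<1$ we make no claim at zeros of $g$.

*Proof of Theorem 3.1.* We check the conditions of Lemma 2.2. Condition (a) holds by (3.1). By (2.2), $|R_0|\le C/A_n$, and by Lemma 3.1, $1/A_n$ tends to zero faster than any power of $b$. This gives (c).

Since $\bar\phi_h\in L_1$, the density $\bar h$ is bounded and continuous, and hence so is $g$. Fatou's lemma and Lemma 3.1 give

$$\liminf_{n\to\infty}b^{-p}EV_0^2=\liminf_{n\to\infty}\int\prod_{l=1}^pw_n^2(u_l)\,g(\mathbf x-b\mathbf u;p)\,d\mathbf u\ \ge\ g(\mathbf x;p)\Big(\int_0^1\cos^2(du-\theta)\,\mathrm du\Big)^p>0,$$

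which is (b). ∎

## APPENDIX

*Proof of Lemma 3.1.* By Assumption 3.1(i) and continuity, for each $\eta>0$ there is a constant $C_\eta$ such that $\big|\ln|\bar\phi_h(s)|+as^\beta\big|\le\eta s^\beta+C_\eta$ for all $s\ge0$. Hence

$$-b^\beta\ln|\bar\phi_h(t/b)|\to at^\beta\quad\text{uniformly on }[0,d].$$

Let $\mu_n$ be the probability measure on $[0,d]$ with density $|\bar\phi_K(t)/\bar\phi_h(t/b)|/(\pi A_n)$. The uniform limit gives $\limsup b^\beta\ln A_n\le ad^\beta$. Restricting (3.1) to $(r,d)$, where $d-\delta<r<d$ and so $\bar\phi_K>0$, gives $\liminf b^\beta\ln A_n\ge ar^\beta$. Letting $r\uparrow d$ proves the first assertion. It follows that for every $r\in(0,d)$,

$$\mu_n[0,r]\le\exp\{-b^{-\beta}(ad^\beta-ar^\beta+o(1))\}\to0. \tag{A.1}$$

The function $\omega=|\bar\phi_h|/\bar\phi_h$ is continuous. By Assumption 3.1(iii), its distance from one of the sets $\{1,-1\}$, $\{i,-i\}$ tends to zero at $+\infty$. So $\omega(s)$ converges to some $e^{i\theta}$ as $s\to\infty$. From (1.2),

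$$w_n(u)=\operatorname{Re}\int_0^de^{-itu}\,\omega(t/b)\operatorname{sgn}\bar\phi_K(t)\,\mu_n(dt).$$

The integrand is bounded by 1 and converges to $e^{i(\theta-tu)}$ uniformly on $(d-\delta,d)$. By (A.1), $\mu_n$ concentrates at $d$. Therefore $w_n(u)\to\cos(du-\theta)$. ∎

*Kernels for which (1.2) does not converge absolutely.* The integrability of (1.2) is a standing requirement in [9], but it does not follow from Assumption 2.1 of that paper. An example is $\beta=1$ with $\bar\phi_K(t)=1/(1+t^2)$. We show that Theorem 2.1 and Corollary 2.1 remain true without this requirement, if (1.2) is read as an $L_2$ Fourier transform.

Since $\beta>1/2$, we have $\bar h\in L_2$, and (1.4) follows from Parseval's formula. The proofs in Section II are then unchanged, except that condition (a) may fail. That condition was used only to apply Lemma 2.1 to the $D_j$, so we truncate. For $r>0$ let

$$V_j'=V_j\,I\{|V_j|\le r\},\qquad D_j'=V_j'-E[V_j'\mid\mathscr G_j].$$

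The conditional expectation simply integrates out $\varepsilon_{j+p}$. So the $D_j'$ are stationary, $\mathscr F_{j+1}^{j+p}$-measurable martingale differences, bounded by $2r$. For $n$ beyond some $n_0$ independent of $r$, (2.5) gives

$$E(D_0-D_0')^2\le E[V_0^2I\{|V_0|>r\}]\le Cb^p\int F_n\,I\{F_n>r^2\}\,d\mathbf u\le\eta(r)^2\,ED_0^2.$$

Here $\eta(r)\to0$ as $r\to\infty$, because $F_n$ converges in $L_1$.

Fix $r$ with $\eta(r)<1/2$. Then $E(D_0')^2\ge cb^p$, so Lemma 2.1 shows that $N^{-1/2}\sum_jD_j'/\|D_0'\|_2$ is asymptotically $N(0,1)$. By orthogonality of martingale differences, its $L_2$ distance from $N^{-1/2}\sum_jD_j/\|D_0\|_2$ equals

$$\left\|\frac{D_0}{\|D_0\|_2}-\frac{D_0'}{\|D_0'\|_2}\right\|_2\le2\eta(r).$$

Letting $r\to\infty$ gives the same normal limit for the untruncated sum. ∎
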